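# Online Label Shift: How Much Retraining Can Stored Models Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under supervised online label shift, the minimax dynamic regret is known to be attainable with $\tilde O(S)$ retrainings. Here $S=T^{1/3}V^{2/3}$, $T$ is the horizon, and $V$ bounds the total variation of the label marginals. We determine, up to logarithmic factors, how far a learner that stores $m$ models for reuse can lower this count. The result covers every $m$, every $V\in[T^{-1/2},T]$ and every fixed number $K$ of classes. For $V\le1$ the optimal count is
$$S^{1-2^{1-K}}+S\,m^{-1/(2^{K-1}-1)}.$$
So the known count can be improved polynomially for each fixed $K$. It is essentially optimal with one stored model, and with about $\log_2\log_2T$ classes it is essentially optimal for any amount of storage. Our algorithm does not need to know $V$. Our lower bound uses the 0-1 loss and holds even if all distributions are revealed in advance. The main tool is a sharp version of Dudley's convex approximation theorem for curves, which we extend to sets of any integer intrinsic dimension.

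## 1 Introduction

A deployed classifier often sees its class proportions drift while the distribution within each class stays fixed. Wu et al. (2021) and Bai et al. (2022) studied this problem, online label shift, through online convex optimization. Baby et al. (2023) removed the need for convexity. In the supervised setting, they showed that weighted empirical risk minimization (ERM) over a black-box class $\mathcal H$ attains the minimax dynamic regret $\tilde\Theta(T^{2/3}V^{1/3}+\sqrt{T\log|\mathcal H|})$.

The regret is therefore settled, but the cost of attaining it is not. The algorithm `Lazy-TrainByWeights` of Baby et al. retrains only when its estimate of the marginal changes. It makes $\tilde O(S)$ ERM calls, where $S=T^{1/3}V^{2/3}$, and no lower bound accompanies this count. The algorithm also discards each model it replaces, although that model may become useful again.

In this paper we find the optimal number of retrainings for a learner that may keep $m$ models. Our contributions are as follows.

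- **Models needed along a path.** Put $d=K-1$. Along a path of marginals of bounded length, $O(\varepsilon^{-(1-2^{-d})})$ models suffice for excess risk $\varepsilon$, and this order is attained. We also find the sharp exponent for $p$-dimensional sets of marginals. It equals $p(1-2^{-d/p})$ when $p$ divides $d$ (Section 3).
- **An optimal online algorithm.** Using only weighted ERM and $m$ stored models, we attain the minimax regret with the counts in Table 1. The algorithm needs neither $V$ nor a lower bound on the class probabilities (Theorem 5).
- **A matching lower bound.** Up to logarithms, no learner with adaptively minimax regret builds fewer models, for any $m$ or $V$ (Theorem 7 and Corollary 8).

| Classes | Baby et al. (2023) | Optimal with $m$ stored models |
|---|---|---|
| $2$ | $T^{1/3}$ | $T^{1/6}+T^{1/3}/m$ |
| $3$ | $T^{1/3}$ | $T^{1/4}+T^{1/3}/m^{1/3}$ |
| $4$ | $T^{1/3}$ | $T^{7/24}+T^{1/3}/m^{1/7}$ |
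| $5$ | $T^{1/3}$ | $T^{5/16}+T^{1/3}/m^{1/15}$ |

*Table 1: Retrainings needed for minimax regret at $V=1$, up to logarithmic factors.*

**Notes on the techniques.** The optimal risk is concave in the marginal, and each trained model gives one tangent plane. Approximation by tangent planes is commonly analyzed by packing Macbeath regions, either in the domain or in the dual space of gradients (Arya et al., 2019). These two packings do not give the right exponent along a curve. We pack in the intermediate spaces formed by $k$ gradient coordinates and $d-k$ position coordinates. Each value of $k$ controls the path at one length scale. The lower bound uses marginals that move like an odometer, with one digit for each of these scales.

## 2 Problem Setup

Let $K\ge2$, $d=K-1$ and $T\ge3$, and let $\Delta_K$ be the probability simplex. The class-conditionals $Q(\cdot\mid k)$ and the marginals $q_1,\dots,q_T\in\Delta_K$ are fixed in advance. In round $t$ the learner chooses a classifier $h_t$. It then observes $Y_t\sim q_t$ and $X_t\sim Q(\cdot\mid Y_t)$, drawn independently across rounds.

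The loss $\ell$ takes values in $[0,1]$, and the class $\mathcal H$ is finite. Write $\lambda_h[k]=E[\ell(h(X),k)\mid Y=k]$. The *excess risk* of $h$ at $q$ is $\langle q,\lambda_h\rangle-\min_{h'\in\mathcal H}\langle q,\lambda_{h'}\rangle$. The dynamic regret $R_T$ is the sum over $t$ of the excess risk of $h_t$ at $q_t$. The variation is $V_T=\sum_{t\ge2}\|q_t-q_{t-1}\|_1$.

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. Cubes are axis-parallel. Constants $c,C$ and those in $O(\cdot)$ depend only on $K$. The notation $\tilde O$ also hides powers of $\log(T/\delta)$.

**Definition 1 ($m$-model learner).** An $m$-model learner has a store, initially empty, that holds at most $m$ classifiers. Before each round it may delete classifiers and *build* new ones into the store. It then plays a stored classifier. Its cost $B_T$ is the total number of builds.

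In our upper bound, each build is a weighted ERM call with nonnegative weights, and every call is counted. In our lower bound, a build may produce any classifier by any method.

The answer is expressed through three functions. For $a\ge1$ and $\varepsilon\in(0,1]$, put
$$a_j=\min\{a^{2^{j-1}},\varepsilon^{-1/2}\},\qquad G_\varepsilon(a)=\prod_{j=1}^d a_j. \tag{1}$$
Informally, $G_\varepsilon(a)$ is the number of stored models needed to cut retraining by a factor $a$. For $v>0$ and $T^{-1/2}\le V\le T$, put
$$\Gamma(v,\varepsilon,m)=\inf\Big\{G_\varepsilon(a)+\frac{v}{a\varepsilon}\;:\;a\ge1,\ G_\varepsilon(a)\le m\Big\},$$
$$\Gamma^*(T,V,m)=\sup_{T^{-1/2}\le\varepsilon\le(V/T)^{1/3}}\Gamma(T\varepsilon^3,\varepsilon,m).$$
Directly from the definition,
$$1\le\Gamma(v,\varepsilon,m)\le1+v/\varepsilon,\qquad \Gamma(\gamma v,\varepsilon,m)\le\gamma\,\Gamma(v,\varepsilon,m)\quad(\gamma\ge1). \tag{2}$$

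## 3 Models Needed Along a Path

This section treats the geometric part of the problem, with no sampling noise. Omitted proofs are in Appendix C.

For $x\in\mathbb R^d$ let $w(x)=(x,\,1-\sum_jx[j])\in\mathbb R^K$. Every marginal equals $w(x)$ for some $x\in\mathbb B$. With $w_+$ and $w_-$ denoting positive and negative parts, define
$$f(x)=\max_{h\in\mathcal H,\ \lambda_h\le z\le\mathbf 1}-\langle w(x),z\rangle=\|w(x)_-\|_1-\min_{h\in\mathcal H}\langle w(x)_+,\lambda_h\rangle. \tag{3}$$
On the simplex, $f$ is minus the optimal risk. The first expression shows that $f$ is convex and $\sqrt d$-Lipschitz on all of $\mathbb R^d$. The second shows that one minimization with nonnegative weights evaluates it.

Let $\varrho(x)=|x|^2/2$ for $|x|\le2$, and $\varrho(x)=2|x|-2$ otherwise. Then $F=f+\varrho$ is convex and $L$-Lipschitz, with $L=\sqrt d+2$. For $\varepsilon\in(0,1)$ and $x\in\mathbb B$, define the Macbeath-type region
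$$M_x=\{u:\ F(x+u)+F(x-u)-2F(x)\le\varepsilon\}.$$
This set is convex and symmetric. The second difference of $F$ is at most $2L|u|$, and it is at least $|u|^2$ when $|u|\le1$. Hence
$$\tfrac{\varepsilon}{2L}\,\mathbb B\subseteq M_x\subseteq\sqrt\varepsilon\,\mathbb B. \tag{4}$$

A model can be reused throughout its region. Suppose $h$ is optimal at $w(x)\in\Delta_K$. The function $e(y)=f(y)+\langle w(y),\lambda_h\rangle$ is nonnegative, vanishes at $x$, and equals the excess risk of $h$ on the simplex. Therefore
$$e(x+u)\le e(x+u)+e(x-u)\le\varepsilon\qquad(u\in M_x). \tag{5}$$

### 3.1 Packing bounds and their tightness

Call $x_1,\dots,x_n\in\mathbb B$ *separated* if $x_j-x_i\notin\frac1{4d}M_{x_i}$ whenever $i<j$.

**Theorem 2.** There is $C_0\ge1$, depending only on $d$, such that every separated sequence with $\sum_i|x_{i+1}-x_i|\le v$ satisfies
$$n\le C_0\Big(G_\varepsilon(a)+\frac{v}{a\varepsilon}\Big)\qquad\text{for all }a\ge1.$$

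Since $G_\varepsilon(a)\le a^{2^d-1}$, optimizing over $a$ gives $n=O(1+(v/\varepsilon)^{1-2^{-d}})$. By (5), this many models serve a whole sequence of marginals of variation $v$: train whenever the current point lies outside all earlier regions.

The next theorem shows that the exponent is sharp. It also treats marginals driven by $p$ latent factors.

**Theorem 3.** Let $p\in\{1,\dots,d\}$, $l=\lfloor d/p\rfloor$, $\varepsilon\le1/2$, and
$$\nu=p(1-2^{-l})+(d-lp)\,2^{-l-1}.$$

1. Suppose $\mathcal Q\subseteq\Delta_K$ can be covered by $N_0s^{-p}$ cubes of side $s$, for each $s\in(0,1]$. Then some $O(N_0\,\varepsilon^{-\nu}\log^d(1/\varepsilon))$ members of $\mathcal H$ include, for each $q\in\mathcal Q$, one with excess risk at most $\varepsilon$.
2. There is a problem with the 0-1 loss, and a $C$-Lipschitz image $\mathcal Q\subseteq\Delta_K$ of $[0,1]^p$, for which excess risk below $\varepsilon/(500d)$ at every $q\in\mathcal Q$ requires at least $\varepsilon^{-\nu}$ classifiers.

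**Remark 4.** The upper bounds use only convexity and the Lipschitz bound, so they apply to approximating any Lipschitz convex function by tangent planes. The case $p=d$ recovers the exponent $d/2$ of Dudley (1974). For a curve, the standard bounds are $\varepsilon^{-1}$ from Lipschitz continuity and $\varepsilon^{-d/2}$ from Dudley's theorem. Theorem 2 beats both for every $d\ge2$.

## 4 Supervised Online Label Shift with Stored Models

We now return to the online problem. Proofs for this section are in Appendix E.

### 4.1 Proposed algorithm and performance guarantees

To use Theorem 2 online, we need three ingredients.

First, the *estimated* marginals must trace a short path. A bound on the number of switches does not ensure this, because each switch may be large. Algorithm 2 in Appendix D outputs estimates $\hat q_t$ that change by occasional jumps. It also reports the total length $P_t$ of its jumps before round $t$, omitting the first $k_0=1+\lceil\log_3T\rceil$. With high probability, $P_t\le2V_T+1/T$.

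Second, the convex function must change rarely. Let $N_{t,k}$ be the number of samples with label $k$ before round $t$. The *active sample* consists of the first $2^{\lfloor\log_2N_{t,k}\rfloor}$ samples of each observed class $k$. Let $\hat\lambda_{t,h}[k]$ be the average loss of $h$ on those samples, or $0$ if $N_{t,k}=0$. The algorithm defines $f$ and $M_x$ using these empirical vectors.

Third, the regions must be computable. Lemma 16 uses $O(\log T)$ ERM calls to find a cross-polytope $Z$ with $\frac1{4d}M_x\subseteq Z\subseteq M_x$.

> **Algorithm 1: `StoreAndReuse`.** Input: $T$, $\delta$, $m$. In round $t$:
>
> 1. Get $\hat q_t=w(x)$ and $P_t$ from Algorithm 2.
> 2. Let $\varepsilon_t$ be the least number $2^iT^{-1/2}$, with $i\ge0$ an integer, such that $P_t\le24T\varepsilon_t^3$.
> 3. Empty the store and begin a new *epoch* if $\varepsilon_t$ has changed, the active sample has changed, or one of the first $k_0$ jumps has just occurred.
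> 4. If a stored triple $(x',Z',h')$ has $x\in x'+Z'$, play $h'$.
> 5. Otherwise the round is a *miss*. Empty the store if it holds $m$ triples. Compute $Z$ at $x$ with tolerance $\varepsilon_t$, and compute $h\in\arg\min_{h'\in\mathcal H}\langle\hat q_t,\hat\lambda_{t,h'}\rangle$. Store $(x,Z,h)$ and play $h$.

**Theorem 5.** Algorithm 1 is an $m$-model learner. Let $T^{-1/2}\le V\le T$ and $V_T\le V$. With probability at least $1-\delta$,
$$R_T=\tilde O\big(T^{2/3}V^{1/3}+\sqrt{T\log|\mathcal H|}\big),\qquad B_T=O\big(\Gamma^*(T,V,m)\log^2T\big).$$

**Remark 6.** The algorithm does not use $V$. Because (3) extends the optimal risk beyond the simplex, the marginals may lie on its boundary.

The cost in Theorem 5 cannot be improved beyond logarithmic factors.

**Theorem 7.** Let $m\ge1$, $\varepsilon\in(0,1]$ and $0<v\le\varepsilon T$. There is an instance with the 0-1 loss, $|\mathcal H|\le T$, $V_T\le v$ and all $q_t[k]\ge1/(5d)$, on which every run of every $m$-model learner satisfies
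$$R_T\le\frac{\varepsilon T}{2000d}\quad\Longrightarrow\quad B_T\ge\frac18\,\Gamma(v,\varepsilon,m).$$
This holds even if the learner is given the whole instance in advance.

**Corollary 8.** Let $\kappa\ge1$. Suppose an $m$-model learner has $R_T\le\kappa(T^{2/3}V_T^{1/3}+\sqrt T)$ with probability at least $1/2$ on every instance with $|\mathcal H|\le T$. Then for every $V\in[T^{-1/2},T]$ there is an instance with $V_T\le V$ on which, with probability at least $1/2$,
$$B_T\ge\frac{\Gamma^*(T,V,m)}{16\,(4000d\kappa)^3}.$$

**Proposition 9.** Let $S=T^{1/3}V^{2/3}$ and $\Psi=\max\{S^{1-2^{-d}},\,S\,m^{-1/(2^d-1)}\}$. Then $\Gamma^*(T,V,m)\le2\Psi$. If $V\le1$ or $m=1$, then also $\Gamma^*(T,V,m)\ge\Psi$.

**Remark 10.** These results locate the count $\tilde O(S)$ of Baby et al. (2023), up to logarithms.

- It is optimal when $m=1$.
- For each fixed $K$, enough storage saves a factor of at least $S^{2^{-d}}$.
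- If $K=1+\lceil\log_2\log_2T\rceil$ and $V\le1$, then $\Psi\ge S/2$. Corollary 8 loses only a factor polynomial in $d$, so the count is optimal for every $m$.
- Take $K=10$ and $V=\sqrt T$. At $\varepsilon=T^{-1/6}$ and $a=T^{1/48}$, both terms in $\Gamma$ equal $T^{31/48}$. One is nondecreasing in $a$ and the other is decreasing. So unlimited storage improves on $S=T^{2/3}$ by a factor of at most $T^{1/48}$.

## 5 Conclusion

We determined the trade-off between stored models and retraining under online label shift. For bounded variation, saving a factor $a$ in retraining takes about $a^{2^{K-1}-1}$ stored models, and the largest possible saving is $S^{2^{1-K}}$. The exponent arises from a path that uses a different direction of the simplex at each length scale. Removing the logarithmic factors and making the algorithm efficient in $K$ remain open.

# Appendix

## A Limitations

Our lower bound counts classifiers built. It therefore bounds the ERM calls of any learner that plays stored ERM outputs or randomizes among them. A learner that forms new classifiers by re-weighting or splicing old ones is charged for each new classifier. We do not claim that such a learner needs equally many ERM calls.

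The upper bound assumes exact ERM and a known horizon, and its constants grow rapidly with $K$. As in Baby et al. (2023), all training data are retained, so $m$ limits only the models. We report no experiments.

## B Related work

**Retraining and reuse.** The closest result is the $\tilde O(S)$ bound of Baby et al. (2023), whose scheme of tracking the marginal and lazily calling weighted ERM we retain. Sima et al. (2026) study retraining schedules through learning curves, and Mhaisen and Iosifidis (2026) study dynamic regret with switching costs. Bousquet and Warmuth (2002) and Gafni et al. (2026) exploit recurrence among a few experts or parameter values. We assume no recurrence. Keeping a library of classifiers for changing priors goes back to Provost and Fawcett (2001).

**Convex approximation.** The full-dimensional exponent is due to Dudley (1974) and Bronshteyn and Ivanov (1975). Giesen et al. (2012) prove the order $\varepsilon^{-1/2}$ for solution paths with one concave parameter, which corresponds to $K=2$. Nemesch et al. (2026) treat multiplicative approximation over polyhedral parameter sets. Abdelkader and Mount (2018) use nets of Macbeath regions for approximation. The cases $k=0$ and $k=d$ of Lemma 13 are functional versions of the primal and polar packing bounds of Arya et al. (2019), and the use of Mahler's inequality comes from that line of work. To our knowledge, the intermediate cases and the resulting exponents are new.

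**Algorithmic tools.** Emptying a full store is the flush-when-full paging rule (Karlin et al., 1988). Lemma 16 adapts the determinant-doubling construction of barycentric spanners (Awerbuch and Kleinberg, 2004). Algorithm 2 uses a multiresolution test in the style of Davies and Kovac (2001).

## C Omitted proofs from Section 3

We use four classical facts (see Schneider, 2014). Here $M$ is an origin-symmetric convex body and $M^\circ$ is its polar.

- **(F1)** If a convex body $A\subset\mathbb R^d$ has centroid $g_0$, then $\max_{g\in A}\langle g-g_0,u\rangle\ge\frac1{d+1}\max_{g,g'\in A}\langle g-g',u\rangle$ for all $u$.
- **(F2)** Among parallel hyperplane sections of $M$, the central one has the largest volume.
- **(F3)** The orthogonal projection of $M^\circ$ onto a subspace $E$ is the polar of $M\cap E$ within $E$.
- **(F4)** In dimension $k$, $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\ge4^k/(k!)^2$ (Mahler, 1939).

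Let $\|\cdot\|_x$ be the norm with unit ball $M_x$.

**Lemma 11 (dual region).** For each $x\in\mathbb B$ there is a translate $W_x\subseteq L\mathbb B$ of $\frac\varepsilon{2K}M_x^\circ$ such that, for all $g\in W_x$ and $z\in\mathbb R^d$,
$$\psi_{x,g}(z):=F(z)-F(x)-\langle g,z-x\rangle+\varepsilon\ \ge\ \frac{\varepsilon}{2K}\|z-x\|_x. \tag{6}$$

*Proof.* Let $A=\{g:\psi_{x,g}\ge0\text{ everywhere}\}$. This set is closed and convex. It lies in $L\mathbb B$ because $F$ is $L$-Lipschitz.

Fix $u$ with $\|u\|_x=1$, and put $\phi(t)=F(x+tu)-F(x)$. Then $\phi(1)+\phi(-1)=\varepsilon$. Convexity gives $\phi(t)\ge t\phi(1)$ for $t\notin(0,1)$. For $t\in(0,1)$ it gives $\phi(t)\ge-t\phi(-1)=t\phi(1)-t\varepsilon$. Thus $\phi(t)\ge t\phi(1)-\varepsilon$ for all $t$.

By the Hahn–Banach theorem, an affine minorant of $F$ on a line extends to an affine minorant on $\mathbb R^d$. So some $g^+\in A$ has $\langle g^+,u\rangle=\phi(1)$. The same argument for $-u$ gives $g^-\in A$ with $\langle g^-,u\rangle=-\phi(-1)$. Hence $\langle g^+-g^-,u\rangle=\varepsilon$.

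In particular, $A$ has nonempty interior. Let $g_0$ be its centroid. By (F1) and homogeneity, for every $u$,
$$F(x+u)-F(x)+\varepsilon\ge\max_{g\in A}\langle g,u\rangle\ge\langle g_0,u\rangle+\frac\varepsilon K\|u\|_x.$$
Set $W_x=g_0+\frac\varepsilon{2K}M_x^\circ$. Each $g\in W_x$ has $\langle g-g_0,u\rangle\le\frac\varepsilon{2K}\|u\|_x$, which proves (6). It follows that $W_x\subseteq A\subseteq L\mathbb B$. ∎

**Lemma 12 (comparison).** Let $y\in x+\frac12M_x$, $y'\in x'+\frac12M_{x'}$, $g\in W_x$ and $g'\in W_{x'}$. If $\langle g-g',y-y'\rangle=0$, then $x'+M_{x'}\subseteq x+48K\,M_x$.

*Proof.* Write $\psi=\psi_{x,g}$ and $\psi'=\psi_{x',g'}$. Both are nonnegative. For $u\in M_x$ we have $\psi(x+u)+\psi(x-u)\le3\varepsilon$, so $\psi\le3\varepsilon$ on $x+M_x$. Likewise $\psi'\le3\varepsilon$ on $x'+M_{x'}$.

The function $b=\psi-\psi'+3\varepsilon$ is affine, with gradient $g'-g$. Therefore $b(y')=b(y)\le6\varepsilon$.

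On $x'+M_{x'}$ we have $b\ge\psi\ge0$. By symmetry of that set, $|b(x'+u)-b(x')|\le b(x')\|u\|_{x'}$ for all $u$. This gives $b(x')\le2b(y')\le12\varepsilon$, and then $\psi\le b\le24\varepsilon$ on $x'+M_{x'}$. Now apply (6). ∎

Next we attach side lengths to $M_x$. Choose $u_d\in M_x$ with the largest sup norm, and call that norm $r_d$. Relabel the coordinates, and change the sign of $u_d$ if needed, so that $u_d[d]=r_d$. Repeat inside $M_x\cap\mathbb R^{d-1}$, where $\mathbb R^j$ denotes the span of the first $j$ coordinates, and continue down to $\mathbb R^1$.

This yields $u_j\in M_x\cap\mathbb R^j$ with $u_j[j]=\|u_j\|_\infty=r_j$. We write $r_j=r_j(x)$ and call the relabeling the *type* of $x$. By (4) and repeated use of (F2),
$$\frac\varepsilon{2L}\le r_1\le\dots\le r_d\le\sqrt\varepsilon,\qquad\operatorname{vol}_k(M_x\cap\mathbb R^k)\le\prod_{j\le k}2r_j. \tag{7}$$

**Lemma 13 (mixed packing).** For every separated sequence, every $k\in\{0,\dots,d\}$ and every cube $\square$ of side $s$,
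$$\sum_{i:\,x_i\in\square}\ \prod_{j\le k}\frac{\varepsilon}{r_j(x_i)}\ \prod_{j>k}\min\Big\{1,\frac{r_j(x_i)}s\Big\}\le C.$$

*Proof.* There are $d!$ types, so it suffices to treat the points of one type, in the corresponding coordinates. Let $\pi$ project onto the first $k$ coordinates and $\pi'$ onto the others. For $x_i\in\square$, using its vectors $u_j$ and lengths $r_j$, define
$$E_i=x_i+\Big\{\sum_{j>k}\alpha_ju_j:\ |\alpha_j|\le\tfrac1{2d}\min\{1,s/r_j\}\Big\},\qquad D_i=\pi(W_{x_i})\times\pi'(E_i).$$
The set $E_i$ lies in $x_i+\frac12M_{x_i}$, and within sup distance $s/2$ of $x_i$. So all the $D_i$ lie in one box of volume $(2L)^k(2s)^{d-k}$.

*Volume.* The vectors $\pi'(u_j)$, $j>k$, form a triangular matrix with diagonal entries $r_j$. Thus $\pi'(E_i)$ has volume $\prod_{j>k}(\min\{r_j,s\}/d)$. By (F3), (F4) and (7), $\pi(W_{x_i})$ has volume at least $c\prod_{j\le k}\varepsilon/r_j$. The fraction of the box occupied by $D_i$ is therefore at least a constant times the $i$-th summand.

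*Overlap.* It remains to show that each point lies in $O(1)$ of the sets $D_i$. Let $I$ index the sets containing a given point. For $i\in I$, choose $g_i\in W_{x_i}$ and $y_i\in E_i$ so that $(\pi g_i,\pi'y_i)$ is that point.

For $i,i'\in I$, the vectors $g_i-g_{i'}$ and $y_i-y_{i'}$ have disjoint supports, so they are orthogonal. Lemma 12 gives
$$\|x_{i'}-x_i\|_{x_i}\le48K,\qquad M_{x_{i'}}\subseteq48K\,M_{x_i}.$$
Fix $o\in I$. In the norm $\|\cdot\|_{x_o}$, all points indexed by $I$ are within $48K$ of $x_o$. For $i<i'$ in $I$, separation gives
$$\|x_{i'}-x_i\|_{x_o}\ge\frac{\|x_{i'}-x_i\|_{x_i}}{48K}>\frac1{192Kd}.$$
Comparing volumes of balls in this norm shows that $|I|\le C$. ∎

**Proof of Theorem 2.** Take $a_j$ from (1). Assign $x_i$ to class $k$, where $k\in\{0,\dots,d\}$ is the largest index such that $r_j(x_i)\le\varepsilon a_j$ for all $j\le k$.

For class $d$, apply Lemma 13 with $k=d$ and $\square=[-1,1]^d$. Each point of this class contributes at least $1/G_\varepsilon(a)$, so there are at most $CG_\varepsilon(a)$ of them.

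Now let class $k<d$ be nonempty. Its points satisfy $\varepsilon a_{k+1}<r_{k+1}\le\sqrt\varepsilon$. Hence $a_j=a^{2^{j-1}}$ for all $j\le k+1$. Put $s=\varepsilon a^{2^k}$, so that these points have $r_j\ge s$ for all $j>k$. By Lemma 13, a cube of side $s$ contains at most $Ca_1\cdots a_k=Ca^{2^k-1}$ of them.

The polygonal path through the sequence is covered by at most $1+2v/s$ such cubes. So the class has at most
$$Ca^{2^k-1}\Big(1+\frac{2v}{\varepsilon a^{2^k}}\Big)\le C\Big(G_\varepsilon(a)+\frac{2v}{a\varepsilon}\Big)$$
points. Summing over $k$ finishes the proof. ∎

**The hard instance.** Both lower bounds use the following construction, with the 0-1 loss. Fix $\varepsilon\in(0,1]$ and positive integers $n_j\le5\varepsilon^{-1/2}$, and put $b_j=\varepsilon n_j^2/25\le1$.

The input space is $\{1,\dots,d\}\times[0,1]$. Class $j\le d$ is uniform on $\{j\}\times[0,1]$. Class $K$ has density $(1+b_j(z-\frac12))/d$ at $(j,z)$.

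A *state* is a vector $\tau$ with $\tau_j\in\{0,1/n_j,\dots,1-1/n_j\}$. Its marginal is
$$q=\frac{(\theta_1,\dots,\theta_d,d)}{\Sigma},\qquad\theta_j=1+b_j(\tau_j-\tfrac12),\qquad\Sigma=d+\sum_j\theta_j\in\Big[\frac{3d}2,\frac{5d}2\Big].$$
Every entry of $q$ is at least $1/(5d)$. On $[\frac12,\frac32]^d$, the map $\theta\mapsto q$ satisfies
$$\|q-q'\|_1\le2\|\theta-\theta'\|_1/\Sigma\le\tfrac43\|\theta-\theta'\|_1. \tag{8}$$

The *odometer* on digits $1,\dots,e$ starts at zero. Each step raises $\tau_1$ by $1/n_1$. A digit that reaches $1$ resets to $0$ and raises the next digit, if there is one.

**Lemma 14.**

1. No classifier, even a randomized one, has risk less than $\varepsilon/(500d)$ above the Bayes risk at two different states.
2. Suppose $n_j=\lceil4a_j\rceil$ for $j\le e$, with $a_j$ as in (1). In its first $s$ steps, the odometer moves $\theta$ by a total $\ell_1$ length of at most $\frac8{15}\varepsilon as$.

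*Proof.* (1) At $(j,z)$, label $j$ has joint density $\theta_j/\Sigma$ and label $K$ has joint density $(1+b_j(z-\frac12))/\Sigma$. All other labels have density zero. So the Bayes rule $h_\tau$ predicts $j$ if $z<\tau_j$, and $K$ otherwise. For each $j$, the risk of $h$ exceeds the Bayes risk by at least
$$\frac{2b_j}{5d}\int_0^1|z-\tau_j|\,\Pr[h(j,z)\ne h_\tau(j,z)]\,dz.$$
If $\tau_j<\tau'_j$, the rules $h_\tau$ and $h_{\tau'}$ disagree on $(\tau_j,\tau'_j)$. The two excesses therefore sum to at least
$$\frac{2b_j}{5d}\int_{\tau_j}^{\tau'_j}\min\{z-\tau_j,\tau'_j-z\}\,dz\ge\frac{2b_j}{5d}\cdot\frac1{4n_j^2}=\frac\varepsilon{250d}.$$

(2) Since $a_1\le a$ and $a_{j+1}\le a_j^2$, induction gives $a_j\le a\prod_{i<j}a_i$. As $4a_j\le n_j\le5a_j$, we get $n_j/\prod_{i<j}n_i\le5a\,4^{1-j}$.

Digit $j$ rises at most $s/\prod_{i<j}n_i$ times, and each rise moves $\theta_j$ by $\varepsilon n_j/25$. Its total decrease is at most its total increase. The total length is thus at most $\frac{2\varepsilon s}{25}\sum_{j\ge1}5a\,4^{1-j}=\frac8{15}\varepsilon as$. ∎

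**Proof of Theorem 3.** *Upper bound.* Repeatedly pick a point of $w^{-1}(\mathcal Q)$ outside all earlier sets $x_i+\frac1{4d}M_{x_i}$, and keep an optimal hypothesis for it. By (5), it suffices to bound the length of this separated sequence.

Group the points by the dyadic intervals containing $r_1,\dots,r_d$. By (7) there are $O(\log^d(1/\varepsilon))$ groups. For each group there are $0\le\alpha_1\le\dots\le\alpha_d\le\frac12$ such that $r_j$ is within a constant factor of $\varepsilon^{1-\alpha_j}$ throughout the group.

For $\sigma\in(0,1]$, let $\chi_\sigma(\alpha)=\min\{\alpha,(\sigma-\alpha)_+\}$. Cover the group by cubes of side $s=\varepsilon^{1-\sigma}$, and apply Lemma 13 with $k=\#\{j:\alpha_j\le\sigma/2\}$. The group has at most $CN_0\,\varepsilon^{-\zeta(\sigma)}$ points, where
$$\zeta(\sigma)=p(1-\sigma)+\sum_{j=1}^d\chi_\sigma(\alpha_j).$$

We average over $\sigma=2^{-i}$, $0\le i\le l$, with weights $\omega_0=2^{-l}$ and $\omega_i=2^{i-1-l}$ for $i\ge1$. These weights sum to one, and $\sum_i\omega_i2^{-i}=2^{-l}+l\,2^{-l-1}$.

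The function $\sum_i\omega_i\chi_{2^{-i}}$ is piecewise linear on $[0,1]$ and vanishes at both endpoints. Its interior breakpoints are among $2^{-k}$, $1\le k\le l+1$, where it equals $2^{-k}\sum_{i<k}\omega_i=2^{-l-1}$. Hence
$$\min_i\zeta(2^{-i})\le p\,(1-2^{-l}-l\,2^{-l-1})+d\,2^{-l-1}=\nu.$$

*Lower bound.* Split the $d$ digits of the hard instance into $p$ groups, with $d-lp$ groups of size $l+1$ and the rest of size $l$. In a group of size $e$, take $a=\varepsilon^{-2^{-e}}$ and $n_j=\lceil4a^{2^{j-1}}\rceil$ for $j=1,\dots,e$. Let $\mathcal H$ contain the Bayes rules of all states.

Such a group has at least $a^{2^e-1}=\varepsilon^{-(1-2^{-e})}$ states, and at most $5^e$ times that many. By Lemma 14(2), one lap of its odometer has length at most $5^e\varepsilon a^{2^e}=5^e$.

Parametrize each of these $p$ polygonal paths by $[0,1]$ at constant speed. By (8), their product gives a $C$-Lipschitz map $[0,1]^p\to\Delta_K$. Its image contains the marginals of at least $\varepsilon^{-\nu}$ states. By Lemma 14(1), each state needs its own classifier. ∎

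## D Design of a short-path online regression algorithm

For an interval $I$ of rounds, let $\bar y_I\in\Delta_K$ be the empirical label distribution, and let $\bar q_I$ be the average of $q_t$ over $I$. Put $\Lambda=K^2\log(6KT^2/\delta)$. Hoeffding's inequality in each coordinate and a union bound show that, with probability at least $1-\delta/3$,
$$\|\bar y_I-\bar q_I\|_1\le\sqrt{\Lambda/|I|}\quad\text{for all intervals }I. \tag{9}$$

> **Algorithm 2: `ShortPath`.** Start with $\hat q$ uniform and $b=1$. In round $t$:
>
> 1. Output $\hat q_t=\hat q$. Also output $P_t$, the total $\ell_1$ length of the jumps so far, omitting the first $k_0$.
> 2. Observe $Y_t$.
> 3. If some $I=[s,t]$ with $b\le s\le t$ has $\|\bar y_I-\hat q\|_1>4\sqrt{\Lambda/|I|}$, then *jump*: set $\hat q=\bar y_I$ and $b=t+1$.

Each jump is at least four times the error of the new estimate. This lets us charge its length to the true variation.

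**Lemma 15.** Suppose (9) holds, $V_T\le V$ and $T^{-1/2}\le V\le T$. Then all jumps after the first $k_0$ have total length at most $2V_T+1/T\le3V$, and
$$\sum_{t=1}^T\|\hat q_t-q_t\|_1=O\big(\sqrt\Lambda\,T^{2/3}V^{1/3}\log T\big).$$

*Proof.* Let the $k$-th jump use the interval $I_k$ and have length $J_k\le2$. By (9) and the test, $\|\bar y_{I_k}-\bar q_{I_k}\|_1\le J_k/4$.

For $k\ge2$ put $v_k=\|\bar q_{I_k}-\bar q_{I_{k-1}}\|_1$. The intervals are disjoint and ordered. Choosing a uniformly random round in each and applying Jensen's inequality gives $\sum_kv_k\le V_T$.

The triangle inequality gives $J_k\le v_k+(J_k+J_{k-1})/4$, that is, $J_k\le\frac43v_k+\frac13J_{k-1}$. Hence
$$J_k\le\tfrac43\sum_{i=2}^k3^{i-k}v_i+2\cdot3^{1-k},\qquad\sum_{k>k_0}J_k\le2V_T+3^{1-k_0}\le2V_T+1/T.$$

For the error bound, the jumps divide time into segments on which $\hat q$ is constant. Put $n=\lceil(T/V)^{2/3}\rceil\le T$. Cut each segment into as few blocks of length at most $n$ as possible.

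Consider a block $I$. If its last round is removed, the remaining interval is empty or did not trigger the test. Thus $|I|\,\|\bar y_I-\hat q\|_1\le4\sqrt{\Lambda n}+2$. Together with (9), this gives
$$\sum_{t\in I}\|\hat q-q_t\|_1\le7\sqrt{\Lambda n}+nV_I,$$
where $V_I$ is the variation within $I$.

Segments of length at least $n$ contribute at most $2T/n$ blocks. A shorter segment that ends with a jump has jump length above $4\sqrt{\Lambda/n}$. So there are at most $k_0+1+\frac34V\sqrt{n/\Lambda}$ short segments. The total error is therefore at most
$$14T\sqrt{\Lambda/n}+7(k_0+1)\sqrt{\Lambda n}+7nV.$$
Each of $T/\sqrt n$, $\sqrt n$ and $nV$ is at most $2T^{2/3}V^{1/3}$. ∎

## E Omitted proofs from Section 4

**Lemma 16 (computing a region).** For $x\in\mathbb B$ and $\varepsilon\in(0,1)$, $O(\log(2/\varepsilon))$ weighted ERM calls suffice to find a cross-polytope $Z$ with $\frac1{4d}M_x\subseteq Z\subseteq M_x$.

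*Proof.* By (3), three calls decide whether a given vector lies in $M_x$. Maintain an invertible matrix $U$ whose columns lie in $M_x$. By (4) we may start with $\frac\varepsilon{2L}$ times the identity.

Test $U\alpha$ for every $\alpha\in\frac1d\mathbb Z^d$ with $\|\alpha\|_\infty=2$. If some $U\alpha\in M_x$, substitute it for a column $i$ with $|\alpha_i|=2$, and repeat. Each substitution doubles $|\det U|$, while (4) keeps $|\det U|\le1$. So the process stops after at most $d\log_2(2L/\varepsilon)$ substitutions. Return $Z=\{U\alpha:\|\alpha\|_1\le1\}\subseteq M_x$.

Suppose that $U\gamma\in M_x$ for some $\gamma$ with $\|\gamma\|_\infty=4$. Round $\gamma/2$ to a nearest point $\alpha\in\frac1d\mathbb Z^d$. Then $\|\alpha\|_\infty=2$ and $\|2\alpha-\gamma\|_1\le1$. Thus $U\alpha=\frac12U\gamma+\frac12U(2\alpha-\gamma)\in M_x$, contradicting termination. Since $M_x$ is convex and contains $0$, it follows that $M_x\subseteq4U[-1,1]^d\subseteq4dZ$. ∎

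**Lemma 17 (misses in an epoch).** Let $\beta=2C_0$. An epoch with tolerance $\varepsilon$, during which $x$ moves a total distance at most $v$, has $O(\Gamma(v,\varepsilon/\beta^2,m))$ misses.

*Proof.* Fix $a\ge1$ with $G:=G_{\varepsilon/\beta^2}(a)\le m$. We show that there are $O(G+\beta^2v/(a\varepsilon))$ misses.

Suppose $a<\beta$. The triple from the latest miss is in the store whenever Step 4 is tested. By (4), consecutive misses are therefore at least $\varepsilon/(8dL)$ apart. So there are at most $1+8dLv/\varepsilon$ misses, which suffices.

Suppose $a\ge\beta$. Each factor of $G_\varepsilon(a/\beta)$ is at most $1/\beta$ times the corresponding factor of $G$. Hence $C_0G_\varepsilon(a/\beta)\le G/2$.

The times at which the store is emptied divide the misses into runs, and each run is a separated sequence. Apply Theorem 2 with $a/\beta$. A run of path length $v'$ has at most $G/2+\beta^2v'/(2a\varepsilon)$ misses. Every run but the last has exactly $m\ge G$ misses, so it has at most $\beta^2v'/(a\varepsilon)$. Summing over runs gives at most $G+\beta^2v/(a\varepsilon)$. ∎

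**Proof of Theorem 5.** A slot is always free when $Z$ is computed. The auxiliary ERM outputs occupy that slot one at a time and are then deleted. So Algorithm 1 is an $m$-model learner.

If $\varepsilon_t>T^{-1/2}$, minimality gives $3T\varepsilon_t^3<P_t$. Since $P_t\le2T$, we always have $\varepsilon_t<1$. From now on assume (9). Lemma 15 then gives
$$T^{-1/2}\le\varepsilon_t\le(V/T)^{1/3}. \tag{10}$$

*Number of builds.* The tolerance is nondecreasing and changes $O(\log T)$ times. The active sample changes at most $K(1+\log_2T)$ times. So there are $O(\log T)$ epochs.

Consider an epoch with tolerance $\varepsilon$. Every jump between two of its rounds is counted in $P_t$, so $x$ moves a distance at most $24T\varepsilon^3$. Put $\varepsilon'=\varepsilon/\beta^2$. By Lemma 17 and (2), the epoch has $O(\Gamma(T\varepsilon'^3,\varepsilon',m))$ misses.

If $\varepsilon'\ge T^{-1/2}$, then $\Gamma(T\varepsilon'^3,\varepsilon',m)\le\Gamma^*$ by (10). Otherwise it is at most $2\le2\Gamma^*$ by (2). Each miss costs $O(\log T)$ calls by Lemma 16. This proves the bound on $B_T$.

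*Regret.* Put $\Lambda'=\log(6KT|\mathcal H|/\delta)$ and $\xi_{t,k}=(N_{t,k}+1)^{-1/2}$. Given the labels, the inputs of each class are i.i.d. The active sample of an observed class has size at least $(N_{t,k}+1)/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$,
$$|\hat\lambda_{t,h}[k]-\lambda_h[k]|\le\sqrt{2\Lambda'}\,\xi_{t,k}\quad\text{for all }t,h,k.$$
For a class not yet observed, this inequality is trivial.

The conditional mean of $\xi_{t,Y_t}$ given the past is $\sum_kq_t[k]\xi_{t,k}$. Also $\sum_t\xi_{t,Y_t}\le2\sqrt{KT}$. By Azuma's inequality, with probability at least $1-\delta/3$,
$$\sum_t\sum_kq_t[k]\,\xi_{t,k}\le2\sqrt{KT}+\sqrt{2T\log(3/\delta)}. \tag{11}$$

By (5), $h_t$ minimizes $\langle\hat q_t,\hat\lambda_{t,h}\rangle$ up to $\varepsilon_t$. Its true excess risk is therefore at most
$$\varepsilon_t+2\|\hat q_t-q_t\|_1+2\sqrt{2\Lambda'}\sum_kq_t[k]\,\xi_{t,k}.$$
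Sum over $t$, using (10), Lemma 15 and (11). ∎

**Proof of Theorem 7.** Put $u=v/\varepsilon\le T$. If $u<1$, then $\Gamma\le2$. Any single state of the hard instance then suffices, since $B_T\ge1$.

Let $u\ge1$. The function $G_\varepsilon$ is continuous and nondecreasing, with $G_\varepsilon(1)=1$. So some $a\ge1$ satisfies
$$G_\varepsilon(a)=\min\{m,u/a\}.$$
For this $a$ we have $u/a\ge1$ and $\Gamma(v,\varepsilon,m)\le2u/a$.

Take the hard instance with $n_j=\lceil4a_j\rceil$. It has $n=\prod_jn_j\ge4G_\varepsilon(a)$ states. Split the horizon into $s=\lceil u/a\rceil\le T$ periods, each of length at least $T/(2s)$. In successive periods, use the successive states of the odometer on all $d$ digits. Let $\mathcal H$ consist of the Bayes rules of the visited states, so $|\mathcal H|\le T$. By (8) and Lemma 14(2),
$$V_T\le\tfrac43\cdot\tfrac8{15}\,\varepsilon a(s-1)\le v.$$

Call a period *served* if the excess risk is below $\varepsilon/(500d)$ in at least one of its rounds. All excess risks are nonnegative. So if $R_T\le\varepsilon T/(2000d)$, at least $s/2$ periods are served.

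Group the periods into laps of $n$, with the last lap possibly shorter. The states within a lap are distinct. By Lemma 14(1), its served periods use distinct classifiers. The store is empty before the first lap, and at most $m$ classifiers carry over into each later lap. Hence
$$B_T\ge\frac s2-m\big(\lceil s/n\rceil-1\big).$$
If $G_\varepsilon(a)=u/a$, then $n\ge s$ and the subtracted term vanishes. Otherwise $n\ge4m$, and that term is at most $s/4$. In both cases $B_T\ge u/(4a)\ge\Gamma(v,\varepsilon,m)/8$. ∎

**Proof of Corollary 8.** Put $\gamma=4000d\kappa$. Choose $\varepsilon\in[T^{-1/2},(V/T)^{1/3}]$ with $\Gamma(T\varepsilon^3,\varepsilon,m)\ge\Gamma^*/2$.

If $\varepsilon<\gamma T^{-1/2}$, then (2) gives $\Gamma^*\le2(1+\gamma^2)$, and $B_T\ge1$ suffices.

Otherwise apply Theorem 7 with $v=T\varepsilon^3/\gamma^3\le V$. Both $T^{2/3}v^{1/3}$ and $\sqrt T$ are at most $T\varepsilon/\gamma$. So with probability at least $1/2$, we have $R_T\le2\kappa T\varepsilon/\gamma=\varepsilon T/(2000d)$. On that event, (2) gives $B_T\ge\Gamma(v,\varepsilon,m)/8\ge\Gamma^*/(16\gamma^3)$. ∎

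**Proof of Proposition 9.** Let $\bar a=\min\{S^{2^{-d}},m^{1/(2^d-1)}\}\ge1$, so that $\Psi=S/\bar a$. For every $\varepsilon$ in the supremum, $T\varepsilon^2\le S$ and
$$G_\varepsilon(\bar a)\le\bar a^{2^d-1}\le\min\{m,\Psi\}.$$
This gives $\Gamma^*\le2\Psi$.

If $m=1$ and $\varepsilon<1$, only $a=1$ is feasible. Then $\Gamma(T\varepsilon^3,\varepsilon,1)=1+T\varepsilon^2$, and the supremum is $1+S\ge\Psi$.

Finally, let $V\le1$ and $\varepsilon=(V/T)^{1/3}$, so that $S=V/\varepsilon$. We have $\bar a^{2^{d-1}}\le\sqrt S\le\varepsilon^{-1/2}$, and hence $G_\varepsilon(\bar a)=\bar a^{2^d-1}$. Consider any $a\ge1$.

- If $a\le\bar a$, then $S/a\ge\Psi$.
- If $a>\bar a=S^{2^{-d}}$, then $G_\varepsilon(a)\ge G_\varepsilon(\bar a)=\Psi$.
- If $a>\bar a$ and $\bar a<S^{2^{-d}}$, then $\bar a<\varepsilon^{-1/2}$. Thus $G_\varepsilon(a)>G_\varepsilon(\bar a)=m$, and $a$ is infeasible.

Therefore $\Gamma^*\ge\Gamma(V,\varepsilon,m)\ge\Psi$. ∎
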